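# Nonparametric Kernel Clustering with the Oracle Number of Pulls per Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with bandit feedback, $N$ arms must be split into $K$ groups of identical distribution. Known nonparametric procedures pay for the dimension of the problem in pulls, either of every arm or of a few representatives. We show that this cost can be moved entirely to the number of arms, in polynomial time.

Suppose that each pair of groups is distinguished, with signal-to-noise ratio $\rho$, by some unknown bounded function close to the ball of radius $\Lambda$ of a reproducing kernel Hilbert space (RKHS). We give a $\delta$-PAC algorithm that pulls no arm more than $O(\rho^{-1}\log(N/\delta))$ times. This is the budget of an oracle that is given the distinguishing functions. The guarantee holds once $N$ exceeds a fixed polynomial in $\Lambda$, $1/\rho$, $\log(1/\delta)$ and the inverse proportion of the smallest group. The degree does not depend on $K$, and nothing else is assumed about the distributions. For every characteristic kernel and $\Lambda$ large enough, $\rho$ can be taken to be the smallest squared Hellinger distance between groups. The bound is then optimal up to a universal constant, even among algorithms that know the $K$ distributions.

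## 1. Introduction

Many clustering problems concern items that are seen only through noisy measurements, such as users who rate products, workers who complete tasks, or patients who undergo tests. *Clustering with bandit feedback* (Yang et al., 2024; Thuot et al., 2025) models each item as an arm that can be sampled repeatedly. The goal is to recover the hidden partition of the arms with probability at least $1-\delta$.

Thuot et al. (2026) introduced the nonparametric version, in which two arms belong together when their distributions coincide. They point out that repeated sampling removes the non-identifiability of nonparametric mixtures, and they ask how many samples are then needed. Their algorithm KABC pulls every arm about $s_*^{-2}\log(N/\delta)$ times. Here $s_*^2$ compares the squared maximum mean discrepancy (MMD) between groups with the *total* variance in the RKHS, so it decreases with the dimension. For means at distance $\Delta$ in isotropic noise on $\mathbb R^p$, it is of order $\Delta^2/p$.

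The usual remedy is to pull one representative of each group many times and learn the relevant directions from it. This is rarely possible in the applications above, where items are plentiful but each can be measured only a few times. We therefore study the *largest number of pulls of any arm*.

The natural benchmark is an oracle that knows, for each pair of groups, a bounded function distinguishing them with signal-to-noise ratio $\rho$. It needs $O(\rho^{-1}\log(N/\delta))$ pulls per arm. Matching it is difficult. So few pulls say almost nothing about the distribution of one arm, and arms cannot be pooled before they are clustered. Moment methods avoid this circularity, but moments of order $\log K$ have quasi-polynomial size. Their variance also depends on noise distributions about which we know nothing.

**Our contribution (the oracle budget in polynomial time).** We construct an algorithm, WABC, that matches the oracle on every arm (Theorem 1). It requires only that the unknown functions can be approximated in the RKHS and that there are polynomially many arms. It is $\delta$-PAC in every environment, takes only $K$, $\delta$ and the kernel as input, and always satisfies the budget bound of KABC up to a constant. Its budget reaches the information-theoretic limit given by the Hellinger distance (Proposition 3 and Corollary 4).

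The main step is to learn, without labels, a kernel on short blocks of pulls that is close to one within groups and close to zero across groups (Theorem 2). We never estimate the distributions, which may be impossible with polynomially many samples. We replace them by signed surrogates that the algorithm's own statistics cannot tell apart from them. We then follow the tensor powers of these surrogates with a recursion that corrects its own errors.

Section 2 gives the setting, Section 3 the algorithm and results, and Section 4 examples. Section 5 discusses limitations. Proofs are in the appendices.

**Related work on clustering with bandit feedback.** Yang et al. (2024) and Yavas et al. (2025) determine the total budget as $\delta\to0$, for Gaussian arms and finite alphabets respectively. Thuot et al. (2025) obtain non-asymptotic optimal rates for sub-Gaussian arms. Their algorithm pulls each representative at least of order $\Delta^{-2}\sqrt{pN\log(N/\delta)/K}$ times. Kumar et al. (2025) treat a constant number of groups on a large alphabet. These works minimize the total budget and place no limit on individual arms.

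**Related work on mixtures with repeated observations.** Without separation, $2K-1$ observations per item are necessary and sufficient for identifiability (Vandermeulen and Scott, 2019), and exponentially many items may be needed (Rabani et al., 2014). Three observations suffice under quantitative linear independence (Anandkumar et al., 2012), which we do not assume. For mixed linear regression, Kong et al. (2020a) use about $\sqrt K$ observations on some items, and Kong et al. (2020b) reach $\log K$ in quasi-polynomial time.

The closest algorithmic work is the implicit moment method of Liu and Li (2022), extended by Diakonikolas and Kane (2024). It clusters spherical Gaussians, and translates of a Poincaré law that one can sample, at nearly optimal separation. We borrow its idea of projecting after each tensor product. Its error bounds grow exponentially with the order of the tensor, at a rate set by the noise and the largest mean. We know of no earlier polynomial-time guarantee at the oracle budget for unrestricted distributions.

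Our surrogates use the energy argument behind regularity lemmas and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Marcussen et al. (2025) apply that argument to products of two given distributions, whereas here the labels are hidden. Learned witness functions for two-sample tests are studied by Kübler et al. (2022). Our correction step is a Newton–Schulz expansion, and our sampler is a variant of "go with the winners" (Aldous and Vazirani, 1994).

## 2. Nonparametric Clustering with Few Pulls per Arm

**Model and partition.** Each arm $i\in[N]$ has a distribution on a separable topological space $\mathcal X$. Exactly $K\ge2$ distinct distributions $P_1,\dots,P_K$ occur, and they define the partition $\mathcal C^*$. Let $w_k$ be the proportion of arms with law $P_k$, and set
$$\theta=\min_k w_k,\qquad \bar P=\sum_k w_kP_k .$$
We write $Pf=\int f\,dP$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

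**Algorithms and objective.** An algorithm pulls arms sequentially, and each pull gives a fresh independent sample. It is $\delta$-PAC if, in every environment with $K$ groups, it stops and returns $\mathcal C^*$ with probability at least $1-\delta$. We write $\tau$ for its total number of pulls and $\tau_{\max}$ for the largest number of pulls of one arm. Running time counts kernel evaluations and operations in exact real linear algebra.

To *draw* an arm is to choose it uniformly in $[N]$, independently of the past. One pull of a drawn arm has law $\bar P$.

**Kernels and witnesses.** Let $g$ be a continuous positive definite kernel with $\sup_xg(x,x)=1$, RKHS $\mathcal H$ and feature map $\phi$. It is characteristic if $P\mapsto P\phi$ is injective. With $\mu_k=P_k\phi$ and $\mathcal V_k=P_k\|\phi-\mu_k\|^2$, the ratio of Thuot et al. (2026) is
$$s_*^2=\min_{k\ne l}\Big(\frac{\|\mu_k-\mu_l\|^2}{\mathcal V_k\vee\mathcal V_l}\wedge 2\|\mu_k-\mu_l\|\Big)\le4 .$$
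Its analogue for one measurable function $f:\mathcal X\to[-1,1]$, called a *witness*, is
$$\operatorname{snr}(f;P,Q)=\frac{(Pf-Qf)^2}{\operatorname{Var}_Pf\vee\operatorname{Var}_Qf}\wedge|Pf-Qf| .$$

**Definition.** Let $\rho\in(0,1]$ and $\Lambda\ge1$. The environment is *$(\rho,\Lambda)$-separated* if, for all $k\neq l$, there are a witness $f$ and a function $\tilde f=b+\langle v,\phi\rangle$ with $|b|\vee\|v\|\le\Lambda$ such that
$$\operatorname{snr}(f;P_k,P_l)\ge\rho,\qquad \|f-\tilde f\|_{L^4(\bar P)}\le\rho\sqrt\theta/100. \tag{1}$$

The witnesses are unknown and may differ from pair to pair. The normalized MMD witness gives $(\rho,1)$-separation with $\rho=1\wedge(s_*^2/2)$. Increasing $\Lambda$ admits better witnesses. The limit of this improvement is governed by
$$H_*^2=\min_{k\ne l}\Big(1-\int\sqrt{dP_k\,dP_l}\Big).$$

## 3. Witness Active Bandit Clustering (WABC)

The algorithm has three layers. EMBED learns a kernel on blocks of $t$ pulls. WITNESS uses this kernel to label a subsample of arms and fit witnesses. WABC then runs the graph construction and stopping rule of KABC with these witnesses. An integer $B$ controls all accuracies.

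*Overview of WABC (adaptive procedure).* Let $\chi$ be a Hilbert-valued function with $\|\chi\|\le1$. Given $n$ fresh pulls of arms $i$ and $j$, put $Z_m=\chi(X^i_m)-\chi(X^j_m)$. We say that $\chi$ *rejects* $\{i,j\}$ at level $\kappa$ if
$$\Big\|\sum_{m\le n} Z_m\Big\|^2>2\kappa\sum_{m\le n}\|Z_m\|^2. \tag{2}$$
This test is valid for any $\chi$, so a failure of the learning step can only delay stopping.

Set $J=\lceil\log_2(8/\delta)\rceil$. Let $B$ be the largest integer with $JB^{C_0+1}\le\sqrt N$, replaced by $2$ if it is smaller than $2$. The constants $C_0$ and $C_1$ come from Lemmas 5 and 12.

> **Algorithm 1: WABC$(\delta,K)$.** For phases $r=1,2,\dots$:
>
> 1. Set $t_r=\lceil2000\cdot2^r\log B\rceil$, $\kappa_r=\log(16JK^2N^2r^2/\delta)$ and $n_r=\lceil32C_12^r\kappa_r\rceil$.
> 2. Set $\mathcal D=\{\phi\}$. If $t_r\le B$, add the outputs of $J$ independent runs of WITNESS$(B,t_r)$ to $\mathcal D$.
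> 3. Pull every arm $n_r$ times. Join two arms unless some $\chi\in\mathcal D$ rejects them at level $\kappa_r$.
> 4. If this graph has $K$ connected components, return them.

*Overview of WITNESS (supervised step).* WITNESS$(B,t)$ first computes $\psi=\text{EMBED}(B,t)$. It then makes $B^{10}$ draws, each giving a block of $t$ pulls and one extra pull. Two draws are joined when their blocks $X,X'$ satisfy $\langle\psi(X),\psi(X')\rangle^2>1/2$. The connected components serve as labels. For each pair of components, a witness is fitted on the extra pulls by the concave program of Appendix A.2.

The output is empty if there are not exactly $K$ components, if one of them has fewer than $B^8$ members, or if the routine reaches $B^{C_0}$ draws or operations.

*Overview of EMBED (unsupervised step).* We call $x\in\mathcal X^s$ a word of length $s$ and write $x_{a:b}$ for its factor $(x_a,\dots,x_b)$. Integrals and the norm $\|\cdot\|_1$ on $\mathcal X^s$ are taken with respect to $\bar P^{\otimes s}$. We drop a length index when the argument determines it, and we set $0/0=0$.

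EMBED maintains a feature map $\Phi$ on $\mathcal X$. Ridge regression of $dP_k/d\bar P$ on $\Phi$ defines a surrogate density $q_k$, which is unknown and may take negative values. For each length $s$, the algorithm builds a map $u_s:\mathcal X^s\to\mathbb R^K$ whose coordinates should approximately span all the products $q_k^{\otimes s}$.

> **Algorithm 2: EMBED$(B,t)$.** Set $\alpha=B^{-129}$, $R=B^{904}$ and $\Phi=(1,\phi,\phi\otimes\phi)$. Run a uniformly random number of rounds between $1$ and $R$, and return the map $\psi_t$ of the last round. Each round has two steps.
>
> 1. For $s=1,\dots,t$:
>    - **Expand.** If $s=1$, set $V_1=\Phi$ and $\Omega_1=1$. Otherwise set
>    $$V_s(x)=\bigoplus u(x^{(1)})\otimes\dots\otimes u(x^{(j)}),\qquad \Omega_s(x)=\sum\prod_{i\le j}\|u(x^{(i)})\|,$$
>    where both sums run over all cuts of $x$ into $2\le j\le5$ consecutive nonempty pieces. Put $\Psi_s=V_s/\Omega_s$.
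>    - **Compress.** Let $m_{k,s}=P_k^{\otimes s}\Psi_s$. Estimate, as in Lemma 7,
>    $$G_s=\int\Omega_s\,\Psi_s\otimes\Psi_s,\qquad S_s=\sum_kw_k\,m_{k,s}\otimes m_{k,s},$$
>    by positive semidefinite operators $\hat G_s,\hat S_s$, with $\hat S_s$ of rank at most $K$. Set
>    $$\tilde u_s=\hat S_s^{1/2}(\hat G_s+\alpha)^{-1}V_s,\qquad \psi_s=\tilde u_s/\|\tilde u_s\|,$$
>    stored in an orthonormal basis of the range of $\hat S_s$. Estimate $\|\tilde u_s\|_1$. If the estimate exceeds $B/2$, rescale $\tilde u_s$ so that the estimate equals $B/2$.
>    - **Prune.** Set $u_s(x)=\tilde u_s(x)$ if
>    $$\|\tilde u(x_{1:b})\|\le B^{54}\|\tilde u(x_{1:a})\|\,\|\tilde u(x_{a+1:b})\|\quad\text{for all }1\le a<b\le s, \tag{3}$$
>    and $u_s(x)=0$ otherwise.
> 2. **Enrich.** The *probes* are $\Psi_2,\dots,\Psi_t$, $\psi_1,\dots,\psi_t$ and $\psi_t\otimes\psi_t$. For each probe $h$, of length $s$, and each position $j\le s$, take $j-1$ pulls $X$ of a drawn arm. Independently, take a word $Y$ of length $s-j$ from the sampler of Lemma 6. Append the feature $z\mapsto h(X,z,Y)$ to $\Phi$.

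Compression needs no labels, because $S_s$ is the cross moment of two blocks of the same arm. It does amplify the existing error, and this happens $t$ times. Expansion compensates: if the shorter lengths have error $\eta$, then $V_s$ represents $q_k^{\otimes s}$ with error about $\eta^3$. Pruning makes the integrals computable.

Enrichment deals with the fact that the data do not follow the surrogates. If a probe can tell the two apart, then fixing all but one of its arguments gives a feature that improves the regression. Only polynomially many such improvements are possible.

**Guarantees on the budget.** Our main result is the following (proof in Appendix A).

**Theorem 1 (oracle budget on every arm).** *Let $g$ be characteristic and $\delta\in(0,1)$. Then WABC$(\delta,K)$ is $\delta$-PAC, and its running time is bounded by a fixed polynomial in $\tau$. Each of the following holds with probability at least $1-\delta$, together with correctness of the output.*

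*(i) In every environment, $\tau_{\max}\le Cs_*^{-2}\log(Nr_*/\delta)$, where $r_*=\lceil\log_2(8/s_*^2)\rceil$.*

*(ii) In every $(\rho,\Lambda)$-separated environment with*
$$N\ge\Big(\frac{\Lambda}{\theta\rho}\Big)^{C}\log^2\frac8\delta, \tag{4}$$
*we have*
$$\tau_{\max}\le\frac{C}{\rho}\log\frac N\delta .$$

Part (i) recovers the guarantee of KABC. In part (ii), the complexity of the witnesses and the number of groups enter only through the required number of arms. The algorithm knows none of $\rho,\Lambda,\theta$, so it attains the best $\rho$ compatible with (4).

The proof rests on the following property of EMBED (proof in Appendix B).

**Theorem 2 (learning the same-group kernel).** *Suppose that the environment is $(\rho,\Lambda)$-separated and that*
$$B\ge(10/\theta)\vee\Lambda,\qquad 2000\,\rho^{-1}\log B\le t\le B. \tag{5}$$
*EMBED$(B,t)$ uses at most $2t$ pulls per draw. With probability at least $0.9$, it uses at most $B^C$ draws and operations, and returns a map $\psi$, computable in time $B^C$, with the following property. For all $k,l$ and independent $X\sim P_k^{\otimes t}$, $X'\sim P_l^{\otimes t}$,*
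$$\mathbb P\Big(\mathbf 1\{\langle\psi(X),\psi(X')\rangle^2>1/2\}\ne\mathbf 1\{k=l\}\Big)\le B^{-40}.$$

**Optimality.** A standard testing argument gives a lower bound for each family of distributions.

**Proposition 3.** *Fix $P_1,\dots,P_K$ with $H_*^2\le1/2$, and let $N\ge2K$ and $\delta\le1/2$. Consider an algorithm, possibly knowing these laws. Suppose that in every environment with these laws and $\theta\ge1/(4K)$, it is correct and has $\tau_{\max}\le n$ with probability at least $1-\delta$. Then*
$$n\ge\frac1{4H_*^2}\log\frac N{16\delta}.$$

**Corollary 4.** *Let $g$ be characteristic. For all distinct $P_1,\dots,P_K$ and all $\theta_0>0$, there is a finite $\Lambda$ such that every environment with these laws and $\theta\ge\theta_0$ is $(H_*^2,\Lambda)$-separated. Under (4) with $\rho=H_*^2$, WABC therefore has $\tau_{\max}\le CH_*^{-2}\log(N/\delta)$ with probability at least $1-\delta$.*

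## 4. Examples

**Example 1: Ratings and other categorical data.** Take $\mathcal X=[d]$ and $g(x,y)=\mathbf 1\{x=y\}$. Every witness has RKHS norm at most $\sqrt d$, so Corollary 4 holds with $\Lambda=\sqrt d$. For laws with masses $(1\pm\varepsilon)/d$ that differ on a constant fraction of the symbols, $H_*^2\asymp\varepsilon^2$ while $s_*^2\asymp\varepsilon^2/d$. The budget bound improves by a factor of order $d$.

**Example 2: High-dimensional data with unknown noise.** Take $\mathcal X=\mathbb R^p$. Assume only that the group means are at distance at least $\Delta\in(0,1]$, and that $P_k(|\langle v,X\rangle|>y)\le2e^{-y}$ for all unit vectors $v$ and all $y\ge0$. The coordinates may be dependent, and the noise law may change from group to group.

Let $L\ge C\log(2p/(\theta\Delta))$ and $\phi(x)=x/(\|x\|\vee L\sqrt p)$. For the unit vector $v$ along a difference of means, let $f$ be $\langle v,x\rangle/L$ clipped to $[-1,1]$. Its mean gap is at least $\Delta/(2L)$ and its variances are at most $4/L^2$. It equals $\sqrt p\langle v,\phi\rangle$ outside an event of probability at most $2(p+1)e^{-L}$, and the two functions never differ by more than $1+\sqrt p$.

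Hence (1) holds with $\Lambda=\sqrt p$ and $\rho=c(\Delta^2\wedge\Delta/L)$. Part (ii) of Theorem 1 does not use the characteristic property. With polynomially many arms it gives
$$\tau_{\max}\le C\big(\Delta^{-2}+L\Delta^{-1}\big)\log(N/\delta).$$

**Example 3: Mixed linear regression.** Suppose a pull gives $(x,y)$ with $y=\langle\beta_k,x\rangle+\xi$ and $\|\beta_k\|\le1$. Let $x$ be isotropic and sub-Gaussian, and let $\xi$ be sub-Gaussian and uncorrelated with $x$, with bounded sub-Gaussian constants. Their laws are unknown and may depend on the group. The vector $yx$ is sub-exponential with mean $\beta_k$, so Example 2 applies after rescaling. For balanced groups and constant separation, polynomially many tasks with $O(\log^2(pK/\delta))$ observations each can be clustered exactly in polynomial time.

## 5. Discussion

**How much repetition is needed.** Repeated sampling is what makes nonparametric clusters identifiable. Theorem 1 shows that a logarithmic amount of it also makes them efficiently recoverable. With polynomially many arms, not knowing the witnesses costs a constant factor in pulls per arm.

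**The number of arms.** A condition such as (4) cannot be removed. For Gaussian arms in $\mathbb R^p$, Thuot et al. (2025) prove that the expected total budget is at least $c\Delta^{-2}\sqrt{pKN\log(N/\delta)}$. A budget of order $\Delta^{-2}\log(N/\delta)$ per arm thus requires $N\log(N/\delta)\gtrsim pK$. The exponent in (4) is very large, however, and WABC is not a practical method. Finding the best exponent is open.

**Unbounded witnesses.** Condition (1) asks the RKHS function to be nearly bounded on the whole population, although its variance matters only on the two groups concerned. We do not know whether those two variance bounds alone are enough for a polynomial-time algorithm.

## References

D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

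I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020a.

W. Kong, R. Somani, S. Kakade, and S. Oh. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020b.

J. M. Kübler, W. Jitkrittum, B. Schölkopf, and K. Muandet. A witness two-sample test. *AISTATS*, 2022.

G. Kumar, Y. Pote, and J. Scarlett. A distribution testing approach to clustering distributions. arXiv:2512.08376, 2025.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

C. Marcussen, A. Putterman, and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. *CCC*, 2025.

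I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

V. Thuot, A. Carpentier, C. Giraud, and N. Verzelen. Clustering with bandit feedback: breaking down the computation/information gap. *ALT*, 2025.

V. Thuot, S. Vogt, D. Ghoshdastidar, and N. Verzelen. Nonparametric kernel clustering with bandit feedback. arXiv:2601.07535, 2026.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5), 2019.

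J. Yang, Z. Zhong, and V. Y. F. Tan. Optimal clustering with bandit feedback. *JMLR*, 25, 2024.

R. C. Yavas, Y. Huang, V. Y. F. Tan, and J. Scarlett. A general framework for clustering and distribution matching with bandit feedback. *IEEE Transactions on Information Theory*, 71(3), 2025.

## Appendix A. Proofs of Theorem 1 and of its optimality

We first normalize the witnesses. Given $f,\tilde f$ as in (1), change their sign so that $\Delta=P_kf-P_lf>0$. Since $\Delta\ge\rho$, the number $\lambda=\rho/(8\Delta)$ is at most $1/8$. Put
$$h_{kl}=\lambda\Big(f-\frac{P_kf+P_lf}2\Big),\qquad \tilde h_{kl}=h_{kl}+\lambda(\tilde f-f),$$
and set $h_{lk}=-h_{kl}$, $\tilde h_{lk}=-\tilde h_{kl}$. Both variances of $f$ are at most $\Delta^2/\rho$. Hence, for every ordered pair $k\neq l$,
$$|h_{kl}|\le\frac14,\qquad P_kh_{kl}=\frac\rho{16},\qquad P_kh_{kl}^2\le\frac{5\rho}{256},\qquad \|h_{kl}-\tilde h_{kl}\|_{L^4(\bar P)}\le\frac{\rho\sqrt\theta}{800}. \tag{6}$$
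Moreover $\tilde h_{kl}=b+\langle v,\phi\rangle$ with $|b|+\|v\|\le\Lambda$.

The density $p_k=dP_k/d\bar P$ is at most $1/w_k$, so $\|p_k\|_{L^2(\bar P)}^2\le1/w_k\le1/\theta$. Condition (5) implies $K\le1/\theta\le B/10$ and $1\le1/\rho\le B/2000$.

### A.1 Proof of Theorem 1

We use the following lemma, proved in Appendix A.2.

**Lemma 5.** *For $C_0$ large enough, under the assumptions of Theorem 2, the following holds with probability at least $1/2$. For each pair of groups, ordered suitably, WITNESS$(B,t)$ outputs a function $\chi:\mathcal X\to[-1/2,1/2]$ with*
$$P_k\chi-P_l\chi\ge\rho/16+(P_k+P_l)\chi^2.$$

**Correctness.** The dictionary $\mathcal D$ has at most $JK^2$ elements and is independent of the pulls in step 3. By Lemma 12, the probability that phase $r$ rejects some pair from one group is at most $N^2JK^2e^{-\kappa_r}=\delta/(16r^2)$. The sum over $r$ is at most $\delta/8$. Outside this event every component is a union of groups, so a graph with $K$ components gives $\mathcal C^*$.

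**Termination.** For $\chi=\phi$ and arms from different groups, the quantity $\sigma^2/D^2\vee1/D$ of Lemma 12 is at most $2/s_*^2+1\le6/s_*^2$. In any phase $r\ge r_*$, all such pairs are therefore rejected, except with probability $\delta/(16r^2)$. The probability of reaching phase $r$ and not stopping there is at most $\delta/(8r^2)$, so the algorithm stops almost surely. It stops correctly by phase $r_*$ with probability at least $1-\delta/4$.

**Pulls up to a given phase.** At most $B$ phases call WITNESS, so there are at most $JB^{C_0+1}\le\sqrt N$ draws in total. The probability that some arm is drawn $j$ times or more is at most $N^{1-j/2}$. This is at most $\delta/8$ for $j=\lceil2+2\log(8/\delta)/\log N\rceil$. Outside this event, the number of pulls of any arm up to phase $r$ is at most
$$2jt_r+\sum_{r'\le r}n_{r'}\le C2^r\log(Nr/\delta). \tag{7}$$
Taking $r=r_*$ proves (i).

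**Oracle budget.** Let $r=1\vee\lceil\log_2(1/\rho)\rceil$. Since $\Lambda/(\theta\rho)\ge2$, condition (4) with $C$ large makes $B$ larger than any prescribed power of $\Lambda/(\theta\rho)$. Thus $(B,t_r)$ satisfies (5), and $r\le N$.

Except with probability $2^{-J}\le\delta/8$, one run of WITNESS in phase $r$ satisfies Lemma 5. For its outputs, $D\ge\rho/16$ and $\sigma^2\le2(P_k+P_l)\chi^2\le2D$. Hence $\sigma^2/D^2\vee1/D\le32/\rho$. By Lemma 12, all pairs from different groups are rejected, except with probability $\delta/16$. Adding the failure probabilities and using (7) proves (ii).

Finally, each call of WITNESS has its cost capped, and each test is computed from a Gram matrix of observed data. The running time is therefore polynomial in $\tau$. ∎

### A.2 Proof of Lemma 5

Take $C_0$ large enough to cover the cost in Theorem 2 and the steps below. By that theorem and a union bound over at most $B^{20}$ pairs, the components are the true groups of the draws with probability at least $0.89$. Each group has expected size at least $10B^9$. By Chebyshev's inequality, all sizes exceed $B^8$ with probability at least $0.99$. It remains to analyze the fit with the true labels.

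Define the concave $2$-Lipschitz function
$$\ell(z)=\begin{cases}2z+1/4,&z<-1/2,\\ z-z^2,&|z|\le1/2,\\ 1/4,&z>1/2.\end{cases}$$
For the pair $k,l$, WITNESS maximizes
$$F(h)=P_k\ell(h)+P_l\ell(-h)\quad\text{over } h=b+\langle v,\phi\rangle,\quad b^2+\|v\|^2\le B^2.$$
It runs $B^8$ steps of averaged projected stochastic gradient ascent and returns the result clipped to $[-1/2,1/2]$.

The stochastic gradients have norm at most $6$. By Lemma 13, the expected optimization error is at most $6B^{-3}$. By Markov's inequality, the error is at most $\rho/100$ for all pairs, except with probability $300K^2/(\rho B^3)\le0.01$.

By (6), $F(h_{kl})\ge11\rho/128$. By Cauchy–Schwarz,
$$|F(h_{kl})-F(\tilde h_{kl})|\le4\theta^{-1/2}\|h_{kl}-\tilde h_{kl}\|_{L^2(\bar P)}\le\rho/200.$$
Since $\tilde h_{kl}$ is feasible and clipping does not decrease $F$, the output satisfies $F(\chi)\ge\rho/16$. For $|\chi|\le1/2$ this is the claim. ∎

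### A.3 Proofs of Proposition 3 and Corollary 4

For the proposition, fix $\lfloor N/(2K)\rfloor$ arms in each group. Assign each remaining arm, by an independent fair coin, to one of two groups attaining $H_*^2$. There are at least $N/2$ such arms. Given $n$ samples from every arm, the coins remain independent, and the Bayes error for one coin is
$$e=\tfrac12\int dP_k^{\otimes n}\wedge dP_l^{\otimes n}\ge\tfrac14(1-H_*^2)^{2n}\ge\tfrac14\exp(-4nH_*^2).$$
A correct partition identifies all coins, so $\exp(-2\delta)\le1-\delta\le(1-e)^{N/2}$. This gives $e\le4\delta/N$ and the claim.

For the corollary, let $f=(dP_k-dP_l)/(dP_k+dP_l)$. Then
$$P_kf-P_lf=(P_k+P_l)f^2\ge\int(\sqrt{dP_k}-\sqrt{dP_l})^2,$$
so $\operatorname{snr}(f;P_k,P_l)\ge H_*^2$.

It remains to show that $\mathbb R+\mathcal H$ is dense in $L^4(Q)$, where $Q=\sum_kP_k\ge\bar P$. If $h\in L^{4/3}(Q)$ annihilates this space, the signed measure $hQ$ has zero mass and zero mean embedding. Since $g$ is characteristic, its positive and negative parts coincide, and $h=0$. ∎

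## Appendix B. Proof of Theorem 2

For the analysis we run all $R$ rounds and then select one uniformly. Every probe has norm at most $1$. There are at most $2t^2$ pairs of a probe and a position, so $\|\Phi\|^2\le3+2t^2R$ throughout. We set $\Omega_0=1$. The notation $B^{O(1)}$ has an absolute exponent.

### B.1 Sampling and estimation

**Lemma 6.** *Suppose $\|\tilde u_a\|_1\le B$ for all $1\le a<s$. Then $\|\Omega_s\|_1\le B^9$. At expected cost $B^{O(1)}$, counted in draws and evaluations of the maps $u_a$, one can generate a word $Y\in\mathcal X^s$ and a weight $\omega\ge0$ such that*
$$\mathbb E[\omega h(Y)]=\int h\,\Omega_s\ \text{ for all bounded }h,\qquad \mathbb E\omega^2\le B^{600}.$$

*Proof.* For $s\le1$, take $Y\sim\bar P^{\otimes s}$ and $\omega=1$. For $s\ge2$ there are at most $B^4$ cuts, each of mass at most $B^5$. This gives the first claim.

We first treat one piece, of length $b<s$. Put $W=\|u\|$, with $W=1$ on the empty word. Condition (3) passes to prefixes, so for nonempty words $x,y$,
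$$W(xy)\le B^{54}W(x)\|\tilde u(y)\|. \tag{8}$$
The estimators of Lemma 7 always satisfy $\|\tilde u_1\|\le(3+2t^2R)/\alpha$. Hence there is an integer $M=B^{O(1)}$ such that $W(xz)\le MW(x)$ for every word $x$ and letter $z$.

Run a branching process from the empty word. A particle $x$ proposes $M$ independent letters $z\sim\bar P$ and keeps each child $xz$ with probability $W(xz)/(MW(x))$. Generation $a$ has mean measure $W\,d\bar P^{\otimes a}$, of mass at most $B$. By (8), any particle has at most $B^{55}$ expected descendants in generation $b$.

Let $Z$ be the size of generation $b$. Classifying pairs of distinct particles by their last common ancestor gives
$$\mathbb EZ^2\le B+t\cdot B\cdot B^{110}\le B^{113}.$$
Return a uniform particle of generation $b$ with weight $Z$. If $Z=0$, return any word with weight zero.

For $\Omega_s$, choose a uniform cut, sample its pieces independently and concatenate them. Let $\omega$ be the product of their weights times the number of cuts. Then $\mathbb E\omega^2\le B^{8+5\cdot113}$. ∎

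Let $u_s^\circ=S_s^{1/2}(G_s+\alpha)^{-1}V_s$ be the ideal output of compression. Call the run *accurate* if, in every round and for every $s$, before rescaling,
$$\|\tilde u_s-u_s^\circ\|_1\le B^{-140} \tag{9}$$
and the estimate of $\|\tilde u_s\|_1$ has error at most $1$. In an accurate run, $\|\tilde u_s\|_1\le B$ always holds after rescaling.

**Lemma 7.** *The estimates can be computed so that, with probability at least $0.98$, the run is accurate and uses $B^{O(1)}$ draws and operations.*

*Proof.* Each estimate uses $B^{C}$ fresh independent samples.

- To obtain $\hat G_s$, average $\omega\,\Psi_s(Y)\otimes\Psi_s(Y)$.
- To obtain $\hat S_s$, average the symmetric part of $\Psi_s(X)\otimes\Psi_s(X')$, where $X,X'$ are two blocks of $s$ pulls of one drawn arm. Then keep at most $K$ eigenvalues, the largest positive ones.
- To estimate $\|\tilde u_s\|_1$, average $\omega\|\tilde u_s(Y)\|/\Omega_s(Y)$.

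As long as the earlier steps are accurate, Lemma 6 applies. The three averages are then unbiased, and their summands have second moments $B^{O(1)}$, in Hilbert–Schmidt norm for the operators. These bounds do not depend on the sample size. By Chebyshev's inequality, the errors and failure probabilities can be made smaller than any prescribed inverse power $\epsilon$ of $B$.

Since $S_s$ is positive semidefinite of rank at most $K$, Weyl's inequality gives $\|\hat S_s-S_s\|\le2\epsilon$. Therefore
$$\|\hat S_s^{1/2}-S_s^{1/2}\|\le\sqrt{2\epsilon},\qquad\|(\hat G_s+\alpha)^{-1}-(G_s+\alpha)^{-1}\|\le\epsilon/\alpha^2.$$
As $\|S_s\|$ and $\|V_s\|_1$ are $B^{O(1)}$, a small enough $\epsilon$ gives (9). A union bound covers the $Rt$ steps.

For $s=1$, all computations use Gram matrices of sampled points. For $s\ge2$, the dimension of $V_s$ is at most $t^4K^5$, and the maps are evaluated by dynamic programming over the factors of a word. A feature added in one round depends on its argument only through that round's $u_1$. Thus $\Phi(z)$ is computed in one pass over the rounds. The expected cost up to the first inaccurate step is $B^{O(1)}$, and Markov's inequality concludes. ∎

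### B.2 Surrogate densities

In a given round, let $q_k=\langle c_k,\Phi\rangle$, where $c_k=(G_1+\alpha)^{-1}m_{k,1}$ attains
$$E_k=\min_c\Big\{\int(p_k-\langle c,\Phi\rangle)^2+\alpha\|c\|^2\Big\}\le\frac1{w_k}.$$
The normal equation reads $\int(p_k-q_k)\Phi=\alpha c_k$. Hence
$$\|p_k-q_k\|_{L^2(\bar P)}\le\theta^{-1/2},\qquad\Big\|\int(p_k-q_k)\Phi\Big\|\le\sqrt{\alpha/\theta}\le B^{-64}. \tag{10}$$

For a probe $h$ and a position $j$, put
$$v_k(x,y)=\int(p_k-q_k)(z)\,h(x,z,y)\,d\bar P(z).$$
Let $\Gamma$ be the sum over all $(h,j)$ of $\mathbb E\sum_kw_k\|v_k(X,Y)\|^2$. The expectation is over the words $X,Y$ of the enrichment step, given everything before that step. Call the round *quiet* if $\Gamma\le B^{-900}$.

**Lemma 8.** *The selected round is quiet with probability at least $1-1/B$.*

*Proof.* Keep the coefficient $c_k$ and give the new feature $h(X,\cdot,Y)$ the coefficient $v_k/2$, where $v_k=v_k(X,Y)$. The objective changes by at most
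$$-\|v_k\|^2+(1+\alpha)\|v_k\|^2/4\le-\|v_k\|^2/2.$$
This holds for each of the at most $2t^2$ pairs $(h,j)$. So one round lowers $\sum_kw_kE_k$ by at least $\Gamma/(4t^2)$ in conditional expectation.

This sum starts at most $K$ and stays nonnegative. For a uniform round we get $\mathbb E\Gamma\le4t^2K/R\le B^{-901}$, and Markov's inequality applies. ∎

From now on, fix a quiet round of an accurate run. By Lemmas 7 and 8, the selected round is of this kind, and the cost bound holds, with probability at least $0.9$.

### B.3 Following the tensor powers

Let $(\mathrm H_s)$ be the following statement. For each $k$ there is a vector $\beta_{k,s}$ of norm at most $B$ such that
$$\|\langle\beta_{k,s},\tilde u_s\rangle-q_k^{\otimes s}\|_1\le B^{-51},\qquad\|\langle\beta_{k,s},u_s\rangle-q_k^{\otimes s}\|_1\le B^{-46},\qquad\|q_k^{\otimes s}\|_1\le B/2.$$
For $s=1$, we also require the first two errors to be at most $B^{-138}$.

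**Lemma 9 (expansion cubes the error).** *Let $s\ge2$ and assume $(\mathrm H_a)$ for all $a<s$. For each $k$ there is a vector $\gamma$ with*
$$\|\gamma\|\le B^8,\qquad\|\langle\gamma,V_s\rangle-q_k^{\otimes s}\|_1\le B^{-131}.$$

*Proof.* Write $q=q_k$ and $\eta=B^{-46}$. Put $f_0=1$, $f_a=\langle\beta_{k,a},u_a\rangle$ for $1\le a<s$, and $f_s=f_{s-1}\otimes q$. Define $d_a=f_{a-1}\otimes q-f_a$.

The $L^1$ norm is multiplicative under $\otimes$. Hence $d_s=0$, and for $a<s$ we have $\|f_a\|_1\le B$ and $\|d_a\|_1\le2B\eta$. Telescoping gives
$$q^{\otimes b}=f_b+\sum_{a=1}^bd_a\otimes q^{\otimes(b-a)},\qquad0\le b\le s.$$
Substituting this identity into itself,
$$q^{\otimes s}=f_{s-1}\otimes q+\sum_{a=1}^{s-1}d_a\otimes f_{s-a}+\sum_{\substack{a,b\ge1\\a+b\le s}}d_a\otimes d_b\otimes q^{\otimes(s-a-b)}.$$
In the last sum, replace $q^{\otimes(s-a-b)}$ by $f_{s-a-b}$. This costs at most $(B^2/2)(2B\eta)^2\eta=2B^4\eta^3$.

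Now expand every $d_a$. We obtain at most $2B^2$ signed products. Each has between two and five nonempty factors, taken from $q,f_1,\dots,f_{s-1}$, and at most two of these equal $q$. Replace each $q$ by $f_1$. Since $\|q-f_1\|_1\le\eta^3$, this costs at most $4B^6\eta^3$.

Each resulting product is a linear functional of one block of $V_s$, with coefficient norm at most $B^5$. Thus $\|\gamma\|\le2B^7$, and the total error is at most $B^7\eta^3=B^{-131}$. ∎

**Lemma 10 (probes do not detect the surrogates).** *Assume $(\mathrm H_a)$ for all $a<s$. For every probe $h$ of length $s$ and every $k$,*
$$\Big\|P_k^{\otimes s}h-\int h\,q_k^{\otimes s}\Big\|\le\alpha .$$

*Proof.* We use the identity
$$p_k^{\otimes s}-q_k^{\otimes s}=\sum_{j=1}^sp_k^{\otimes(j-1)}\otimes(p_k-q_k)\otimes q_k^{\otimes(s-j)}.$$
After integration against $h$, term $j$ has norm at most
$$T_j=\mathbb E_{X\sim P_k^{\otimes(j-1)}}\int\|v_k(X,y)\|\,|q_k^{\otimes(s-j)}(y)|\,d\bar P^{\otimes(s-j)}(y).$$
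A drawn arm belongs to group $k$ with probability $w_k$. Since the round is quiet, for $X\sim P_k^{\otimes(j-1)}$ and $Y$ from the sampler,
$$\big(\mathbb E\|v_k(X,Y)\|^2\big)^{1/2}\le\sqrt\Gamma/w_k\le B^{-449}.$$

If $s-j\le1$, Cauchy–Schwarz and $\|q_k\|_{L^2(\bar P)}\le2\theta^{-1/2}$ give $T_j\le B^{-448}$.

If $s-j\ge2$, Lemma 9 shows that $q_k^{\otimes(s-j)}$ is within $B^{-131}$ in $L^1$ of a function bounded by $B^8\Omega_{s-j}$. Also $\|v_k\|\le\theta^{-1/2}$ by (10). Lemma 6 and Cauchy–Schwarz then give
$$T_j\le\theta^{-1/2}B^{-131}+B^8\,\mathbb E\big[\omega\|v_k(X,Y)\|\big]\le\theta^{-1/2}B^{-131}+B^{8+300-449}\le B^{-130}.$$
Summing over $j\le s\le B$ proves the claim. ∎

**Lemma 11.** *The statement $(\mathrm H_s)$ holds for all $s\le t$, and no rescaling occurs.*

*Proof.* Assume $(\mathrm H_a)$ for all $a<s$, and drop the index $s$ from $G,S,m_k$. With $S^+$ the pseudo-inverse of $S$, define
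$$F_k=\langle m_k,(G+\alpha)^{-1}V_s\rangle,\qquad o_k=\sqrt{w_k}\,(S^+)^{1/2}m_k.$$
From $S=\sum_kw_km_k\otimes m_k$ we get
$$\|o_k\|\le1,\qquad u_s^\circ=\sum_k\sqrt{w_k}\,F_k\,o_k,\qquad\langle o_k,u_s^\circ\rangle=\sqrt{w_k}\,F_k. \tag{11}$$

**Step 1: compression.** We claim that
$$\|F_k-q_k^{\otimes s}\|_1\le2B^{-52}. \tag{12}$$
For $s=1$ we have $F_k=q_k$. For $s\ge2$, take $\gamma$ from Lemma 9. Since $\int\Psi_s\langle\gamma,V_s\rangle=G\gamma$, Lemma 10 for the probe $\Psi_s$ gives $\|m_k-G\gamma\|\le2\alpha$.

We have $F_k-\langle\gamma,V_s\rangle=\langle e,V_s\rangle$, where $e=(G+\alpha)^{-1}(m_k-G\gamma-\alpha\gamma)$. By Cauchy–Schwarz and $\|G^{1/2}(G+\alpha)^{-1}\|\le1/(2\sqrt\alpha)$,
$$\|\langle e,V_s\rangle\|_1\le\|\Omega_s\|_1^{1/2}\,\|G^{1/2}e\|\le B^{9/2}\,\frac{(2+B^8)\alpha}{2\sqrt\alpha}\le B^{-52}.$$
This proves (12).

Let $\beta_{k,s}$ be the projection of $o_k/\sqrt{w_k}$ on the range of $\hat S_s$. Its norm is at most $\theta^{-1/2}$. By (9), (11) and (12), the first bound of $(\mathrm H_s)$ holds before rescaling. When $s=1$ the error is at most $B^{-139}$, and $u_1=\tilde u_1$.

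**Step 2: the mass stays bounded.** The probe $\psi_s$ has norm at most $1$, so its mean under the probability measure $P_k^{\otimes s}$ has norm at most $1$. Lemma 10 and (12) give $\|\int F_k\psi_s\|\le2$. By (9) and (11),
$$\|\tilde u_s\|_1=\int\langle\tilde u_s,\psi_s\rangle\le B^{-140}+2\sum_k\sqrt{w_k}\le3\sqrt K.$$
This is below $B/2-1$, so no rescaling occurs. It also follows that
$$\|q_k^{\otimes s}\|_1\le B^{-51}+3\sqrt{K/\theta}\le B/2.$$

**Step 3: pruning.** For a word $y$, write $q(y)=\prod_iq_k(y_i)$. Condition (3) holds at $x$ if every factor $y$ of $x$ satisfies
$$\frac{|q(y)|}{2B}\le\|\tilde u(y)\|\le B^{51}|q(y)|.$$
Where the left inequality fails, $|q|\le2|q-\langle\beta_k,\tilde u\rangle|$. The integral of $|q|$ over that set is at most $2B^{-51}$. Over the set where the right inequality fails, the integral is at most $B^{-51}\|\tilde u\|_1\le B^{-50}$.

Integrating over the other letters of $x$ multiplies these bounds by at most $B$, and $x$ has at most $B^2$ factors. So the integral of $|q_k^{\otimes s}|$ over the pruned words is at most $2B^{-47}$. Adding $B^{-51}$ gives the second bound of $(\mathrm H_s)$. ∎

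### B.4 End of the proof

**The surrogate products are nearly disjoint.** Put $z=B^{1/t}$. By $(\mathrm H_t)$ we have $\|q_k\|_1\le z$, and by (10) we have $|\int q_k-1|\le B^{-64}$. Thus the surrogates have little negative mass.

Fix $l\ne k$, and let $\pi=1-h_{kl}+h_{kl}^2$ and $\tilde\pi=1-\tilde h_{kl}+\tilde h_{kl}^2$. By (6),
$$e^{-h_{kl}}\le\pi\le\frac32,\qquad P_k\pi\le1-\frac{11\rho}{256},\qquad\|\pi-\tilde\pi\|_{L^2(\bar P)}\le\frac{\rho\sqrt\theta}{400}.$$
The function $\tilde\pi$ is a linear functional of $(1,\phi,\phi\otimes\phi)$ with coefficient norm at most $3B^2$. So (10) gives $|\int(p_k-q_k)\pi|\le\rho/400+3B^{-62}$. Therefore
$$\int|q_k|\,\pi\le\int q_k\pi+\frac32\int(|q_k|-q_k)\le1-\frac\rho{32}+\frac32(z-1)\le e^{-\rho/32}z^2.$$

Define
$$A_k=\Big\{x\in\mathcal X^t:\ \sum_{i\le t}h_{kl}(x_i)>0\text{ for all }l\ne k\Big\}.$$
These sets are disjoint because $h_{lk}=-h_{kl}$. On the complement of $A_k$, one of the products $\prod_ie^{-h_{kl}(x_i)}$ is at least $1$. By (5),
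$$\int_{A_k^c}|q_k^{\otimes t}|\le KB^2e^{-\rho t/32}\le B^{-52},\qquad\Big|\int q_k^{\otimes t}-1\Big|\le B^{-62}. \tag{13}$$

**The vectors $o_k$ are orthonormal.** We now use the notation of Lemma 11 at length $t$. Suppose $\sum_la_lm_l=0$, with $|a_k|=\max_l|a_l|=1$. Then $\sum_la_lF_l=0$. By (12) and (13), the integral of $F_k$ over $A_k$ is at least $1-4B^{-52}$. That of each other $F_l$ is at most $3B^{-52}$ in absolute value. This is a contradiction.

So the matrix $M$ with columns $\sqrt{w_k}\,m_k$ is injective. The Gram matrix of the $o_k$ is then $M^\top(MM^\top)^+M=I$.

**A block from group $k$ is mapped near $\pm o_k$.** Combining (9), (11), (12) and (13),
$$\int_{A_k}\big\|\tilde u_t-\sqrt{w_k}\,q_k^{\otimes t}\,o_k\big\|\le B^{-140}+3KB^{-52}\le B^{-51}.$$
For any real $a$, the distance from $ao_k$ to the span of $\psi_t(x)$ is $|a|\sqrt{1-\langle o_k,\psi_t(x)\rangle^2}$. It is at most $\|ao_k-\tilde u_t(x)\|$. Together with (13), this gives
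$$\int|q_k^{\otimes t}|\,\big(1-\langle o_k,\psi_t\rangle^2\big)\le\theta^{-1/2}B^{-51}+B^{-52}.$$
Lemma 10 for the probe $\psi_t\otimes\psi_t$, and the second part of (13), transfer this bound to the true law:
$$P_k^{\otimes t}\big(1-\langle o_k,\psi_t\rangle^2\big)\le B^{-50}.$$

By Markov's inequality, outside an event of probability $200B^{-50}\le B^{-40}$, both $\langle o_k,\psi_t(X)\rangle^2$ and $\langle o_l,\psi_t(X')\rangle^2$ are at least $0.99$. The unit vectors $\psi_t(X)$ and $\psi_t(X')$ are then within six degrees of the lines spanned by $o_k$ and $o_l$. Their squared inner product exceeds $1/2$ if and only if $k=l$. ∎

## Appendix C. Concentration and optimization

**Lemma 12.** *Let $\kappa\ge1$. In test (2), put $D=\|\mathbb EZ_1\|$ and $\sigma^2=\mathbb E\|Z_1\|^2$. If the two arms have the same law, the test rejects with probability at most $2e^{-\kappa}$. If $D>0$ and $n\ge C_1\kappa(\sigma^2/D^2\vee1/D)$, it rejects with probability at least $1-2e^{-\kappa}$.*

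*Proof.* For fixed vectors $z_m$ in a Hilbert space and independent uniform signs $\varepsilon_m$, Pinelis (1994, Theorem 3.5) gives
$$\mathbb P\Big(\big\|\textstyle\sum_m\varepsilon_mz_m\big\|^2>2\kappa\sum_m\|z_m\|^2\Big)\le2e^{-\kappa}.$$
When the laws agree, the $Z_m$ are independent and symmetric, and the first claim follows.

For the second claim, apply Bernstein's inequality to $\langle Z_m,\mathbb EZ_1\rangle/D\in[-2,2]$ and to $\|Z_m\|^2\in[0,4]$. With probability at least $1-2e^{-\kappa}$,
$$\big\|\textstyle\sum_mZ_m\big\|\ge nD/2,\qquad\sum_m\|Z_m\|^2\le2n\sigma^2+C\kappa.$$
These bounds imply (2) when $C_1$ is large. ∎

**Lemma 13** (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8 and Section 14.4.1). *Let $F$ be concave on the centered ball of radius $B$ of a Hilbert space, with unbiased stochastic gradients of norm at most $L$. Run $T$ steps of projected stochastic gradient ascent from zero, with step size $B/(L\sqrt T)$. The average $\bar h$ of the iterates satisfies $\mathbb E[\sup F-F(\bar h)]\le BL/\sqrt T$.*
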